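# Restricted Boltzmann Machines are as Expressive as Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-probability of a restricted Boltzmann machine (RBM) is a one-hidden-layer network with a convex activation and all output weights equal to one. Martens, Chattopadhyay, Pitassi, and Zemel asked which distributions RBMs represent efficiently. A characterization was known when the weights are polynomially bounded. We give one with no condition on the weights. On $n$ binary inputs, every one-hidden-layer ReLU or threshold network of width $m$ is approximated to any accuracy by an RBM with $O(mn^2\log n)$ hidden units. Hence the two models are equivalent up to polynomial factors. The construction cancels a unit using weighted checksums of the input modulo powers of two.

We also show that large weights strictly enlarge the class of efficiently representable distributions, so the earlier characterization does not cover it. Our simulation has two further implications. First, neither complex weights nor hidden units with a bounded number of states save more than a polynomial factor. Second, a superpolynomial lower bound for approximating an explicit distribution by RBMs would resolve an open problem in circuit complexity.

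## 1 Introduction and main result

The restricted Boltzmann machine [Smo86, FH91] is a basic latent variable model for binary data. An RBM with $m$ hidden units gives the pair $(x,h)\in\{0,1\}^n\times\{0,1\}^m$ a probability proportional to $\exp(\ell_0(x)+\sum_j h_j\ell_j(x))$, where $\ell_0,\dots,\ell_m$ are affine functions. For a real function $f$ on $\{0,1\}^n$, let $p_f$ be the distribution proportional to $e^{f}$. Summing over $h$ shows that $x$ has distribution $p_F$, where

$$F(x)=\ell_0(x)+\sum_{j=1}^m \operatorname{sp}(\ell_j(x)),\qquad \operatorname{sp}(t)=\log(1+e^t). \tag{1}$$

We call $F$ an *RBM function of size $m$*. With exponentially many hidden units, RBMs approximate every distribution [FH91, You96, LB08, MR17]. The power of small RBMs is less well understood.

**Question** (Martens, Chattopadhyay, Pitassi, and Zemel [MCPZ13]). *Which distributions can RBMs represent with polynomially many hidden units?*

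The natural model for comparison is a *shallow network of width $m$*,

$$f(x)=\ell_0(x)+\sum_{j=1}^m \alpha_j\,\phi_j(\ell_j(x)),\qquad \alpha_j\in\mathbb R, \tag{2}$$

where each $\phi_j$ is the ReLU $t_+=\max\{t,0\}$ or the threshold $\mathbf 1\{t>0\}$. Martens et al. showed that shallow networks simulate RBMs with polynomial overhead. The obstacle in the other direction is that (1) has no output weights, so an RBM can add a unit but cannot subtract one.

Partial converses are known. Martens et al. represented all functions of $x_1+\dots+x_n$ by small RBMs. Gu, Zhou, and Yang [GZY20], following [GHY19], treated functions of a general projection $w\cdot x$. They proved that RBMs and shallow networks are equivalent when both the size *and the parameters* are polynomially bounded. The cost of these constructions grows with the number of values of $w\cdot x$, which can be $2^n$ for a single unit.

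Our main result is the converse for arbitrary real weights. Put $L_n=2+\lceil \frac{n+3}{2}\log_2(n+1)\rceil$.

**Theorem 1.** *Let $f$ be a shallow network of width $m$. For every $\varepsilon>0$ there are affine functions $g_0,\dots,g_M$, with $M\le mnL_n+n$, such that for all $x\in\{0,1\}^n$,*

$$f(x)=g_0(x)+\sum_{j=1}^M (g_j(x))_+\qquad\text{and}\qquad \Big|f(x)-g_0(x)-\sum_{j=1}^M\operatorname{sp}(g_j(x))\Big|\le\varepsilon .$$

*If $\ell_1,\dots,\ell_m$ have integer coefficients of magnitude at most $W\ge1$, then $L_n$ can be replaced by $2+\lceil\log_2((n+1)W)\rceil$.*

The general bound depends on neither the weights nor the accuracy. For integer weights, the dependence on $W$ drops from linear to logarithmic.

To answer the Question, let $D(p,q)$ be any one of total variation distance, the divergence $\mathrm{KL}(p\|q)$, and $d_\infty(p,q)=\max_x|\log p(x)-\log q(x)|$. In the last case, assume that $p$ is strictly positive. Let $\mathrm{RBM}_\varepsilon(p)$ be the least size of an RBM function $F$ with $D(p,p_F)<\varepsilon$. Let $\mathrm{NN}_\varepsilon(p)$ be the least width of a shallow network $f$ with $D(p,p_f)<\varepsilon$.

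**Corollary 2.** *For every $p$ and every $\varepsilon>0$,*

$$\mathrm{RBM}_\varepsilon(p)\le nL_n\,\mathrm{NN}_\varepsilon(p)+n,\qquad \mathrm{NN}_{2\varepsilon}(p)\le \mathrm{RBM}_\varepsilon(p)\,\big\lceil 4\,\mathrm{RBM}_\varepsilon(p)/\varepsilon\big\rceil .$$

Thus a family of distributions has polynomial-size RBMs at every inverse-polynomial accuracy if and only if it has polynomial-width shallow networks at every such accuracy. Our next result shows that this class is strictly larger than its bounded-weight counterpart, even under the maximum likelihood criterion.

**Theorem 3.** *Let $b$ be a sufficiently large even integer and let $n=40b^2$. There is an explicit distribution $p$ on $\{0,1\}^n$ with the following properties.*

1. *RBMs $q$ with $O(n^3\log n)$ hidden units make $\mathrm{KL}(p\|q)$ arbitrarily small.*
2. *Every RBM $q$ with at most $2^{b/16}$ hidden units and parameters of magnitude at most $2^{b/16}$ has $\mathrm{KL}(p\|q)\ge b/3$.*

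The simulation also covers two common extensions of the model: hidden units with several states [MM15], and the complex weights used in neural quantum states [CT17].

**Theorem 4.** *Let $m\ge1$ and $\varepsilon\in(0,1)$.*

1. *Let $f=\ell_0+\sum_{j=1}^m\log\sum_{s=1}^k e^{\ell_{js}}$, with real affine functions $\ell_0,\ell_{js}$. Then some RBM function $F$ of size $(kmn/\varepsilon)^{O(k)}$ has $d_\infty(p_f,p_F)\le\varepsilon$.*
2. *Let $\psi=e^{\ell_0}\prod_{j=1}^m(1+e^{\ell_j})$, with complex affine functions $\ell_j$. Suppose that $\psi$ has no zero on $\{0,1\}^n$, and let $p\propto|\psi|^2$. Then some real RBM function $F$ of size $(mn/\varepsilon)^{O(1)}$ has $d_\infty(p,p_F)\le\varepsilon$.*

Finally, Martens et al. proved an exponential lower bound for an explicit distribution under a bound on the weights, and asked for a lower bound without this assumption. We do not prove one. We show what a proof would entail.

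**Corollary 5.** *Let $g$ be a polynomial-time computable function from binary strings to nonnegative integers that does not vanish identically on any $\{0,1\}^n$. Let $p_n\propto g$ on $\{0,1\}^n$. Suppose that $\mathrm{RBM}_{2^{-n}}(p_n)$ is not polynomially bounded, in total variation or in KL divergence. Then some polynomial-time computable Boolean function is not a real linear combination of polynomially many threshold functions.*

To our knowledge, this conclusion is open. The known superpolynomial lower bounds for such combinations are for functions in much larger complexity classes [Wil18, CW19].

### 1.1 Proof overview

The main task is to write $-\ell_+$ as a sum of ReLUs with positive coefficients. Quadratic polynomials cost only $n$ units, so we may work modulo quadratics. Suppose that $\ell$ has integer coefficients, takes odd values, and satisfies $|\ell|<2^L$.

Consider the *ladder* of units $(\ell-c)_+$, with one rung for each even $c$ in $(-2^L,2^L)$. Its sum interpolates a parabola, so it is a quadratic polynomial on the cube. The rungs with $c\ne0$ therefore add up to $-\ell_+$ modulo quadratics. This is essentially the earlier approach, and it uses about $2^L$ units.

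One might try to reduce to functions of projections with small integer weights. This cannot work, because such functions have low rank across a partition of the variables, while a single ReLU can be far from every low-rank matrix (Remark 11). We need to keep the large weights and shorten the ladder.

Group the rungs by the largest power of two dividing $c$. Each of the $L-1$ groups is again a ladder, with some spacing $q=2^k$. A ladder of spacing $q$ is a parabola plus a function of period $q$. Modulo quadratics, it therefore depends only on $\ell(x)\bmod q$, a weighted checksum of the kind that defines Varshamov–Tenengolts codes [VT65]. Reducing the coefficients modulo $q$ preserves the checksum and shrinks the range to an interval of length $(n+1)q$. Only $n$ rungs fall inside this interval, so $n(L-1)$ units suffice in total.

Section 2 discusses earlier work, and Section 3 collects notation and two standard facts. Section 4 proves Theorem 1 and its corollaries. Sections 5 and 6 prove Theorems 3 and 4.

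## 2 Related work and discussion

**Representational efficiency.** The closest works are [MCPZ13, GHY19, GZY20], and [Mon18] surveys the area. The second inequality of Corollary 2 is a version of the simulation in [MCPZ13], which we reprove for completeness. The first inequality is the new one. Efficient representation by deeper Boltzmann machines is studied in [RD26].

**Sources of the techniques.** Ladders of parallel units appear in [MCPZ13] and in the quadratization of symmetric functions [Ish11, ABCG16]. Dyadic refinement of the interpolants of a parabola is familiar from Yarotsky's approximation of the square [Yar17]. The representation of a quadratic by $n$ units follows Montúfar and Rauh [MR17]. Our contribution is the identity in Lemma 9, which uses a different affine function at each scale.

**Large weights in threshold circuits.** Goldmann, Håstad, and Razborov [GHR92] used modular reduction to approximate a threshold gate by a combination of gates with small weights. The error is multiplied by the output weight. That method therefore applies to threshold networks with polynomially bounded output weights, at a cost that grows with the accuracy. It does not give Theorem 1 even for one ReLU, by Remark 11. The same paper shows that large output weights help in depth-two circuits, and our distribution in Theorem 3 adapts their example. For Theorem 4 we use a decomposition of Hansen and Podolskii [HP10].

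**Convex networks.** The exact representation in Theorem 1 is a tropical RBM [CMS10], or equivalently an input-convex network [AXK17] with one hidden layer. On binary inputs, convexity thus costs at most a factor $O(n^2\log n)$ in width. We do not know the optimal factor.

## 3 Preliminaries and notation

Throughout, $n\ge2$, the *cube* is $\{0,1\}^n$, and $\log$ is the natural logarithm. Identities and bounds for functions of $x$ are meant on the cube. The coefficients of an affine function include its constant term. We write $f\simeq g$ if $f-g$ agrees on the cube with a polynomial of degree at most two. We use the elementary bounds

$$0\le\operatorname{sp}(t)-t_+\le e^{-|t|}, \tag{3}$$

$$|D(p,p_f)-D(p,p_g)|\le d_\infty(p_f,p_g)\le2\|f-g\|_\infty . \tag{4}$$

A *halfspace* is a subset of the cube of the form $\{g>0\}$ with $g$ affine. Since the cube is finite, sets of the form $\{g\ge0\}$ are also halfspaces.

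**Definition** (Odd forms). An *odd form of length $L$* for a halfspace $H$ is an affine function $\ell$ with integer coefficients that takes only odd values, is positive exactly on $H$, and satisfies $|\ell|<2^L$.

If $g$ has integer coefficients of magnitude at most $W\ge1$, then $|2g-1|<4(n+1)W$. So $2g-1$ is an odd form for $\{g>0\}$ of length

$$2+\lceil\log_2((n+1)W)\rceil. \tag{5}$$

The following is the classical bound on integer weights [MTT61].

**Lemma 6.** *Every halfspace has an odd form of length $L_n$.*

*Proof.* The affine functions that are at least $1$ on $H$ and at most $-1$ off $H$ form a nonempty polyhedron containing no line. A vertex of it solves a nonsingular system of $n+1$ equations with a $0/1$ matrix and a $\pm1$ right-hand side. Multiply this vertex by the absolute value of the determinant. By Cramer's rule and Hadamard's inequality, the result has integer coefficients of magnitude at most $(n+1)^{(n+1)/2}$. Now apply (5). ∎

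**Lemma 7.** *For every integer $N\ge1$, the function $\operatorname{sp}$ is within $2/N$, uniformly on $\mathbb R$, of an affine function plus a sum of at most $N$ ReLUs.*

*Proof.* Let $h$ be the binary entropy and let $s=1/(1+e^{-t})$. For $\theta\in[0,1]$, the quantity $\operatorname{sp}(t)-\theta t-h(\theta)$ is the KL divergence between Bernoulli distributions with means $\theta$ and $s$. It therefore lies between $0$ and $(\theta-s)^2/(s(1-s))$.

If $s\le1/2$, take $\theta=\lfloor Ns\rfloor/N$. Then $(\theta-s)^2\le s/N$, so the divergence is at most $2/N$. If $s>1/2$, round up instead. Hence $\operatorname{sp}$ is within $2/N$ of $\max_{0\le i\le N}(it/N+h(i/N))$. This function is convex and piecewise linear, with at most $N$ breakpoints. ∎

## 4 The construction

For $q>0$ and $t\in\mathbb R$, let $r\in[0,q)$ be the residue of $t$ modulo $q$. Define the *ladder of spacing $q$* by

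$$\Lambda_q(t)=\frac{t^2+r(q-r)}{2q}.$$

**Lemma 8** (Ladders). *The following identities hold.*

1. $\Lambda_q(t)=t_+-t/2$ *for* $|t|\le q$.
2. $\Lambda_q(t)=t/2+\sum_{j=1}^n(t-jq)_+$ *for* $0\le t\le(n+1)q$.
3. $\Lambda_q(t)=\Lambda_{2q}(t)+\Lambda_{2q}(t-q)+(t-q)/2$ *for all* $t$.
4. $\Lambda_q(t)-\Lambda_q(u)=(t^2-u^2)/(2q)$ *whenever* $t\equiv u\pmod q$.

*Proof.* Substituting $t=jq+r$ gives $\Lambda_q(t)=j^2q/2+(j+\frac12)r$. So $\Lambda_q$ is continuous, vanishes at $0$, and has slope $j+\frac12$ on $[jq,(j+1)q]$. This proves the first two identities.

Both sides of the third identity are continuous and piecewise linear, with slopes that increase by one at each multiple of $q$ and change nowhere else. Both equal $t/2$ on $[0,q]$, so they agree everywhere. The fourth identity is immediate from the definition. ∎

Let $\ell$ be an odd form of length $L$. For $2\le k\le L$, define the *checksum* $\ell^{(k)}$ by reducing each of the $n+1$ coefficients of $\ell-2^{k-1}$ modulo $2^k$ into $\{0,\dots,2^k-1\}$. Then

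$$\ell^{(k)}\equiv \ell-2^{k-1}\pmod{2^k},\qquad 0\le \ell^{(k)}<(n+1)2^k. \tag{6}$$

Since $k\ge2$, the values of $\ell^{(k)}$ are odd.

**Lemma 9** (Cancellation). *Every odd form $\ell$ of length $L$ satisfies*

$$-\ell_+\ \simeq\ \sum_{k=2}^{L}\sum_{j=1}^{n}\big(\ell^{(k)}-j2^k\big)_+ .$$

*Proof.* Apply Lemma 8(3) with $q=2^{k-1}$ for $k=2,\dots,L$ and add the identities. This gives

$$\Lambda_2(\ell)\simeq\Lambda_{2^L}(\ell)+\sum_{k=2}^L\Lambda_{2^k}(\ell-2^{k-1}). \tag{7}$$

Since $\ell$ is odd, $\Lambda_2(\ell)=(\ell^2+1)/4\simeq0$. Since $|\ell|<2^L$, Lemma 8(1) gives $\Lambda_{2^L}(\ell)\simeq\ell_+$. For the remaining terms, (6) lets us apply Lemma 8(4) and then Lemma 8(2):

$$\Lambda_{2^k}(\ell-2^{k-1})\simeq\Lambda_{2^k}(\ell^{(k)})\simeq\sum_{j=1}^n\big(\ell^{(k)}-j2^k\big)_+ .$$

Substituting into (7) proves the claim. ∎

Cancellation lets us switch an arbitrary affine function on and off with a halfspace. It also keeps every unit far from its breakpoint, where $\operatorname{sp}$ and the ReLU differ most. We call $a\mathbf 1_H$, with $a$ affine and $H$ a halfspace, a *gated term*.

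**Lemma 10.** *Let $f=a_0+\sum_{i=1}^m a_i\mathbf 1_{H_i}$, where the $a_i$ are affine and each $H_i$ has an odd form of length $L$. For every $T>0$ there are affine functions $g_0,\dots,g_M$ with $M\le mnL+n$ such that*

$$f=g_0+\sum_{j=1}^M(g_j)_+,\qquad |g_j|\ge T\ \text{ for all } j\ge1 .$$

*Consequently, $f$ is a uniform limit of RBM functions of size at most $mnL+n$.*

*Proof.* Let $\ell_i$ be the odd form for $H_i$, and put $t=T+\max_i\|a_i\|_\infty$. Since $|\ell_i|\ge1$, the function $t\ell_i+a_i$ has the sign of $\ell_i$ and magnitude at least $T$. Therefore

$$a_i\mathbf 1_{H_i}=(t\ell_i+a_i)_+-t(\ell_i)_+\ \simeq\ (t\ell_i+a_i)_++\sum_{k=2}^L\sum_{j=1}^n\Big(t\big(\ell_i^{(k)}-j2^k\big)\Big)_+ ,$$

where the second step is Lemma 9. Each $\ell_i^{(k)}-j2^k$ is odd, so every argument on the right has magnitude at least $T$. Summing over $i$ expresses $f$ as a sum of $m(1+n(L-1))\le mnL$ such ReLUs and one polynomial $Q$ of degree at most two.

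Write $Q=c_0+\sum_{i=1}^n x_ic_i$ with each $c_i$ affine, and put $s=T+\max_i\|c_i\|_\infty$. Checking the cases $x_i=0$ and $x_i=1$ gives

$$x_ic_i=\big(s(2x_i-1)+c_i\big)_+-sx_i .$$

The argument of this ReLU again has magnitude at least $T$. So $Q$ costs $n$ further units, and we collect all affine terms in $g_0$.

By (3), replacing each ReLU by $\operatorname{sp}$ changes the sum by at most $Me^{-T}$. Letting $T\to\infty$ proves the last claim. ∎

*Proof of Theorem 1.* Each unit in (2) is a gated term with halfspace $\{\ell_j>0\}$. Its affine factor is $\alpha_j\ell_j$ for a ReLU and $\alpha_j$ for a threshold. Apply Lemma 10 with the length $L$ given by Lemma 6, or by (5) for integer coefficients, and with $T$ so large that $(mnL+n)e^{-T}\le\varepsilon$. ∎

*Proof of Corollary 2.* The inequality $D(p,p_f)<\varepsilon$ is strict, so by (4) it survives a sufficiently accurate application of Theorem 1. This gives the first bound.

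For the second, let $m=\mathrm{RBM}_\varepsilon(p)$. The case $m=0$ is trivial. Otherwise apply Lemma 7 to each unit with $N=\lceil4m/\varepsilon\rceil$. The total error is at most $\varepsilon/2$, and (4) finishes the proof. ∎

*Proof of Corollary 5.* Suppose that every polynomial-time computable Boolean function is a linear combination of polynomially many threshold functions. Let $f=\log(2^{3n}g+1)$. Since $\sum_xg(x)\ge1$, we have $p_n\le(1+2^{-2n})p_f$ pointwise. Hence $D(p_n,p_f)\le2^{-2n}$ in both cases.

In polynomial time we can compute a nonnegative approximation $\tilde f(x)$ with error at most $2^{-2n}$, in a fixed binary format with polynomially many digits. The $i$-th digit is a polynomial-time computable Boolean function of $(x,i)$. Fixing $i$ in its assumed representation writes that digit as a combination of polynomially many threshold functions of $x$. Summing the digits with their place values shows that $\tilde f$ is a shallow network of polynomial width.

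By (4), $D(p_n,p_{\tilde f})\le3\cdot2^{-2n}<2^{-n}$. Corollary 2 then bounds $\mathrm{RBM}_{2^{-n}}(p_n)$ by a polynomial, a contradiction. ∎

**Remark 11** (Small projections do not suffice). Let $n\ge8$ be divisible by $4$, read the two halves of $x$ as integers $A$ and $B$, and let $f=-(A-B)_+$. Put $s=2^{n/4}$ and restrict to $A=si$ and $B=sj$ with $0\le i,j<s$. Taking second differences in $i$, for $1\le i,j\le s-2$, gives $-s$ times the identity matrix. If $\|f-g\|_\infty\le1/4$, the same operation applied to $g$ gives a strictly diagonally dominant matrix. So the matrix $(g(A,B))_{A,B}$ has rank at least $s-2$. A function of one projection with integer weights of magnitude at most $W$ has rank at most $nW$. A sum of $m$ such functions can therefore approximate $f$ within $1/4$ only if $mnW\ge2^{n/4}-2$.

## 5 Large weights are sometimes necessary

In this section we prove Theorem 3. Split the visible vector into $x,y\in\{0,1\}^{20b\times b}$, and for $z\in\{0,1\}^{20b\times b}$ define

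$$N(z)=\sum_{i=1}^{20b}\sum_{j=0}^{b-1}2^jz_{ij},\qquad t^*=10b(2^b-1).$$

Let $p$ be uniform on $\{(x,y):N(x\oplus y)=t^*\}$.

The function $f_K=-K(N(x\oplus y)-t^*)^2$ is a polynomial with $O(n^2)$ monomials of degree at most four. Each monomial is a threshold unit with integer coefficients of magnitude at most three. Since $\mathrm{KL}(p\|p_{f_K})\to0$ as $K\to\infty$, the first claim follows from Theorem 1. It also follows from the representation of polynomials in [You96].

For the second claim, we construct a distribution of higher entropy that units with bounded weights cannot distinguish from $p$. Put $R=2^{b/2}$ and $\eta=300b\,2^{-b/2}$, and assume that $b$ is large enough that $\eta<1$. Let $p'$ be uniform on the pairs with $N(x\oplus y)\in\{t^*+2r:0\le r<R\}$. We write $\mathrm{Ent}$ for entropy.

**Lemma 12.** *We have $\mathrm{Ent}(p')-\mathrm{Ent}(p)\ge\log(R(1-\eta))$. Moreover, all real functions $A(x)$ and $B(y)$ satisfy*

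$$\big|\mathbb E_p[AB]-\mathbb E_{p'}[AB]\big|\le2\eta\,\|A\|_\infty\|B\|_\infty .$$

*Proof.* For a parity character $\chi_S$ and uniform $z$, let $\mu_S(t)=\mathbb E[\chi_S(z)\mathbf 1\{N(z)=t\}]$. The variable $N(z)$ is a sum of $20b$ independent uniform elements of $\{0,\dots,2^b-1\}$. Its law is symmetric and unimodal with centre $t^*$, so $\mu_\emptyset(t^*)\ge1/(20b2^b)$. By Fourier inversion,

$$\mu_S(t)=\int_0^1\varphi_S(\theta)e^{-2\pi \mathrm i t\theta}\,d\theta,\qquad \varphi_S(\theta)=\prod_{i,j}\frac{1\pm e^{2\pi \mathrm i2^j\theta}}{2},$$

where the signs are determined by $S$.

Write $\langle u\rangle$ for the distance from $u$ to the nearest integer. Doubling $u$ doubles $\langle u\rangle$ as long as $\langle u\rangle<1/4$. So if $\langle2\theta\rangle\ge2^{-b}$, then some $0\le j<b$ has $\langle2^{j+1}\theta\rangle\ge1/4$. The $20b$ factors with this $j$ have modulus at most $\cos(\pi/8)$, whatever their signs. Hence $|\varphi_S(\theta)|\le\cos(\pi/8)^{20b}\le2^{-2b}$.

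The remaining $\theta$ have measure $2^{1-b}$, and they satisfy $|1-e^{-4\pi \mathrm ir\theta}|\le2\pi R2^{-b}$ for $0\le r<R$. Combining the two cases,

$$|\mu_S(t^*)-\mu_S(t^*+2r)|\le(4\pi R+2)2^{-2b}\le15\cdot2^{-3b/2}\le\eta\,\mu_\emptyset(t^*). \tag{8}$$

Let $\bar\mu_S$ be the average of $\mu_S(t^*+2r)$ over $0\le r<R$. The ratio of the support sizes of $p'$ and $p$ is $R\bar\mu_\emptyset/\mu_\emptyset(t^*)\ge R(1-\eta)$, which proves the entropy bound. Using (8) and $|\bar\mu_S|\le\bar\mu_\emptyset$, we also get

$$\big|\mathbb E_p\chi_S(x\oplus y)-\mathbb E_{p'}\chi_S(x\oplus y)\big|=\Big|\frac{\mu_S(t^*)}{\mu_\emptyset(t^*)}-\frac{\bar\mu_S}{\bar\mu_\emptyset}\Big|\le\frac{|\mu_S(t^*)-\bar\mu_S|+|\mu_\emptyset(t^*)-\bar\mu_\emptyset|}{\mu_\emptyset(t^*)}\le2\eta .$$

Under both distributions, $x$ is uniform and independent of $x\oplus y$. Thus $\mathbb E[AB]=\sum_S\hat A(S)\hat B(S)\,\mathbb E\chi_S(x\oplus y)$. The Cauchy–Schwarz inequality and Parseval's identity complete the proof. ∎

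Let $q=p_F$ be an RBM with $m$ hidden units and parameters of magnitude at most $W\ge1$. Put $U=nW$ and $\delta=\sqrt\eta$. Each of the $m+1$ terms of $F$ has the form $\phi(u(x)+v(y))$, where $|u|,|v|\le U$ and $\phi$ is $\operatorname{sp}$ or the identity.

Rounding $u$ down to a multiple $\tilde u$ of $\delta$ changes such a term by at most $\delta$. The rounded term equals $\sum_c\mathbf 1\{\tilde u(x)=c\}\,\phi(c+v(y))$. This is a sum of at most $4U/\delta$ products, in each of which the second factor is bounded by $4U$. Lemma 12 gives

$$|\mathbb E_pF-\mathbb E_{p'}F|\le(m+1)\big(2\delta+32U^2\eta/\delta\big)\le34(m+1)n^2W^2\sqrt\eta .$$

For $m\le2^{b/16}$ and $W=2^{b/16}$, this tends to zero as $b\to\infty$. Since $\mathrm{KL}(p'\|q)\ge0$,

$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|q)-\mathrm{KL}(p'\|q)=\mathrm{Ent}(p')-\mathrm{Ent}(p)-(\mathbb E_pF-\mathbb E_{p'}F)\ge\frac{b\log2}{2}-o(1).$$

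The right side exceeds $b/3$ for large $b$, which proves Theorem 3. ∎

## 6 Other hidden units

To prove Theorem 4, we approximate each hidden unit by a piecewise affine function whose pieces are cut out by a few halfspaces. The following lemma from [HP10] converts such pieces into gated terms.

**Lemma 13.** *The indicator of an intersection of $k$ halfspaces is a linear combination of $n^{O(k)}$ indicators of halfspaces.*

*Proof.* Call the common zero set in the cube of finitely many integer affine functions a *flat*. A generic integer combination $g$ of these functions has the same zero set, and $\mathbf 1\{g=0\}=\mathbf 1\{g>-\frac12\}-\mathbf 1\{g>\frac12\}$. Intersections of flats are flats. It is therefore enough to partition one halfspace $H$ into $n^{O(1)}$ flats.

Let $\ell$ be an odd form of length $L_n$ for $H$. Its coefficients have magnitude less than $2^J$, where $J=L_n+1$. Define $g_j$ by dividing each coefficient by $2^j$ and rounding down. Then

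$$0\le g_j-2g_{j+1}\le n+1 ,$$

so the sets $\{g_j\ge0\}$ decrease with $j$, starting from $H$ at $j=0$. The last one, $\{g_J\ge0\}$, is a flat because $g_J\le0$. On a difference $\{g_j\ge0>g_{j+1}\}$ we have $0\le g_j\le n-1$ and $-(n+1)/2\le g_{j+1}\le-1$. Fixing both values partitions this difference into at most $n^2$ flats. ∎

For complex weights we need to control values close to zero. We use a counting fact usually attributed to Goemans (see [Rad98]).

**Lemma 14.** *For every real affine $\ell$, the function $\lfloor\log_2|\ell|\rfloor$ takes $O(n\log n)$ values on the cube.*

*Proof.* Suppose it takes at least $2K$ finite values. Keeping every second one gives $K$ positive values of $|\ell|$, each more than twice the next. Their $2^K$ subset sums are distinct. Each sum is an integer combination of the $n+1$ coefficients of $\ell$, with multipliers in $[-K,K]$. Hence $2^K\le(2K+1)^{n+1}$, and $K=O(n\log n)$. ∎

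*Proof of Theorem 4.* Put $\delta=\varepsilon/(24m)$. For each hidden unit, we partition the cube into cells on which its contribution is within $6\delta$ of an affine function.

*Units with $k$ states.* Consider $\log\sum_se^{\ell_s}$. Classify $x$ by the least index $s^*$ maximizing $\ell_s(x)$ and by the integers $\lfloor(k/\delta)e^{\ell_s(x)-\ell_{s^*}(x)}\rfloor$. There are at most $k(k/\delta+1)^k$ cells. Each is defined by confining every $\ell_s-\ell_{s^*}$ to an interval, so it is an intersection of at most $2k$ halfspaces. On a cell, $\sum_se^{\ell_s-\ell_{s^*}}$ is at least $1$ and varies by at most $\delta$. The contribution is therefore within $\delta$ of $\ell_{s^*}$ plus a constant.

*Complex units.* Write $\ell_j=u+\mathrm iv$ with $u$ and $v$ real. Reduce the coefficients of $v$ modulo $2\pi$, so that $0\le v<2\pi(n+1)$. With $\alpha=1-e^{-|u|}$ and $\beta=|\cos(v/2)|$, the contribution to $\log|\psi|^2$ is

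$$\log|1+e^{u+\mathrm iv}|^2=2u_++\log G,\qquad G=\alpha^2+4(1-\alpha)\beta^2 .$$

For $\alpha,\beta\in[0,1]$ we have $G\ge\alpha^2$ and $G\ge(2-\alpha)^2\beta^2\ge\beta^2$. It follows that the derivatives of $\log G$ with respect to $\log\alpha$ and $\log\beta$ have magnitude at most $4$ and $2$, respectively.

Classify $x$ by the sign of $u$ and by the values

$$\lfloor v/\pi\rfloor,\qquad \lfloor\delta^{-1}\log\alpha\rfloor,\qquad \lfloor\delta^{-1}\log\beta\rfloor ,$$

allowing $-\infty$. On each cell, $u_+$ is affine and $\log G$ varies by at most $6\delta$. Given the sign of $u$ and the value of $\lfloor v/\pi\rfloor$, the quantities $\alpha$ and $\beta$ are monotone in $u$ and $v$. So each cell is an intersection of at most four halfspaces.

To count the nonempty cells, note that $\alpha$ is within a constant factor of $\min\{|u|,1\}$. Also, on each of the $2(n+1)$ intervals $[r\pi,(r+1)\pi)$, the quantity $\beta$ is within a constant factor of $|v-c|$, where $c$ is the endpoint that is an odd multiple of $\pi$. Applying Lemma 14 to $u$ and to each $v-c$ shows that there are $(n/\delta)^{O(1)}$ nonempty cells.

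*Assembling the RBM.* In both cases, multiply the affine approximation on each cell by the indicator of that cell, and expand the indicator using Lemma 13. Sum over all cells and hidden units, and add the affine term ($\ell_0$ or $2\operatorname{Re}\ell_0$). The result is within $6m\delta=\varepsilon/4$ of $f$ or of $\log|\psi|^2$. It has $(kmn/\varepsilon)^{O(k)}$ gated terms in the first case and $(mn/\varepsilon)^{O(1)}$ in the second. Lemmas 6 and 10 give an RBM function of the claimed size within a further $\varepsilon/4$, and (4) completes the proof. ∎

If $\psi$ has zeros but does not vanish identically, an arbitrarily small change to the real parts of the hidden biases removes them. The second part of Theorem 4 then holds in total variation.
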